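# Every input moves: the displacement of the last hidden layer in the lazy regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lazy regime, each hidden neuron of a wide network barely changes during training. St-Arnaud, Carvalho and Farnadi observed that the last hidden layer as a whole nevertheless travels a distance that does not vanish. We ask at which inputs it travels, and how far. For fully-connected ReLU networks of depth $L$ with at least three hidden layers of equal and large width, we prove that at every input $x$,
$$c\,L\,\|\theta_t-\theta_0\|\le\|h_t(x)-h_0(x)\|\le L\,\|\theta_t-\theta_0\|.$$
Here $h_t$ is the last hidden layer, $\theta_t$ is the parameter vector, and $c>0$ is a universal constant. It does not depend on the depth, the dimension, the dataset, the labels, the training time or the position of $x$. The lower bound fails with one or two hidden layers. As a consequence, lazy training cannot change a representation locally. Moreover, the change in the prediction at any point can be read from the displacement at any single input, by a linear probe that does not depend on the training data. The proof rests on the absence of complex zeros of the deep Neural Tangent Kernel in the unit disk.

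## 1 Introduction

A sufficiently wide network trained by gradient flow behaves like a kernel method whose kernel is the neural tangent kernel (NTK) (Jacot et al., 2018). Its hidden neurons stay close to their initial values, and the regime is called lazy (Chizat et al., 2019). St-Arnaud et al. (2025) revisit this description along two axes. Along the width axis, they measure the aggregate displacement $\|h_t(x)-h_0(x)\|$ of the last hidden layer and find that it does not vanish. Along the depth axis, they study the convergence of the normalized NTK to $\frac14$ off the diagonal.

Their measurements are averages over the dataset, which leaves a simple question open: *which inputs move, and how far?* One might expect a large displacement near the training points, or where the prediction changes, and a small one elsewhere. One might also expect the contributions of many training points, which come with both signs, to cancel at some inputs.

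Neither happens. Our first contribution expresses the displacement at large width through an explicit kernel (Propositions 1 and 2). Our second and main contribution is that, from three hidden layers on, this kernel is equivalent to $L^2$ times the NTK, with universal constants (Theorem 3). Every input therefore moves by about $L$ times the distance travelled by the entire parameter vector (Theorem 2). This includes inputs orthogonal to all the data and inputs whose prediction does not change.

The proof connects the two axes. We extend the limit $\frac14$ to complex correlations, where it keeps the deep kernel away from zero, and this is what rules out cancellation.

## 2 Related work

### 2.1 Width and the movement of features

Jacot et al. (2018) and Yang and Hu (2021) show that individual activations freeze as the width grows. Allen-Zhu et al. (2019) bound the change of a hidden layer from above by the change of the weights, with factors polynomial in the depth. Lower bounds are harder because of cancellation. Yang et al. (2023) obtain them by assuming that the examples in a batch do not cancel, with constants that may depend on the batch size and the depth.

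Roberts et al. (2022, Chapter 8) derive recursions for the finite-width fluctuations of the NTK. The kernel of our Definition 1 obeys their recursion for the off-diagonal fluctuations, with two of its four inputs equal. On the empirical side, Minder et al. (2025) find that activation differences on unrelated text reveal what a language model was fine-tuned on. Corollary 1 proves a statement of this kind in a much simpler model.

### 2.2 Depth and the movement of features

The closest results are those of Jelassi et al. (2023) and Chizat and Netrapalli (2024). The former show that one gradient step on one example changes the pre-activations by an amount that grows like $L^{3/2}$. The latter express the speed of the features through an angle with the backward pass. They estimate this angle for a single input at initialization and name large batches as a next step. For one example the gradient has norm about $\sqrt L$, so the $L^{3/2}$ law corresponds to the case $n=1$, $x=x_1$ of our result.

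The limit $\frac14$ appears in Hayou et al. (2019) and Huang et al. (2020). Terjék and González-Sánchez (2025) and St-Arnaud et al. (2025) use the fact that the inverse distance between two representations grows by about a constant per layer. We use this coordinate in the complex plane, where it is the classical coordinate at a parabolic fixed point. At fixed depth, Bietti and Bach (2021) and Chen and Xu (2021) identify the reproducing kernel Hilbert space of the NTK. From Chen and Xu we borrow the idea of estimating its Taylor coefficients by singularity analysis (Flajolet and Odlyzko, 1990).

### 2.3 Gaps and road map

We know of no earlier lower bound on the displacement that is uniform over datasets, or that applies at an arbitrary input. After the notation and background of Sections 3 and 4, we obtain one in two steps.

**Width.** Section 5 reduces the displacement along the whole training trajectory to a quadratic form.

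**Depth.** Section 6 bounds this form on both sides, with the sharp order in $L$ and the sharp minimal number of layers.

## 3 Notation

Inputs lie on the sphere $S^{n_0-1}$. A dataset $X$ consists of distinct points $x_1,\dots,x_n$ with labels $y\in\mathbb R^n$. Norms are Euclidean unless marked otherwise, and $\mathbf 1_n$ is the vector of ones. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. The closed complex unit disk is $\overline{\mathbb D}$, and $[z^k]Q$ is the $k$-th Taylor coefficient of $Q$ at $0$.

For kernels on the sphere, $K\preceq K'$ means that $K'-K$ is positive semidefinite. By the Schur product theorem, this order is preserved under multiplication by a positive semidefinite kernel. A function $Q$ of one variable also stands for the kernel $Q(u^\top v)$, so a coefficientwise inequality between power series implies the corresponding inequality between kernels. For a fixed input $x$, we write $Q^{x}$ for the rank-one kernel
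$$Q^{x}(u,v)=Q(x^\top u)\,Q(x^\top v).$$

## 4 Background on the NTK and wide networks

Let $\sigma(a)=\sqrt2\max(a,0)$, with derivative $\dot\sigma$. A network of depth $L$ has $L-1$ hidden layers of width $m$:
$$h^{(0)}(x)=\sqrt m\,x,\qquad a^{(l)}=\frac{W^{(l)}h^{(l-1)}}{\sqrt m},\qquad h^{(l)}=\sigma(a^{(l)}),\qquad f=a^{(L)}\in\mathbb R .$$
The entries of $\theta=(W^{(1)},\dots,W^{(L)})$ are initialized as independent $\mathcal N(0,1)$ variables. By homogeneity, this is the network of St-Arnaud et al. (2025) with its last hidden layer and output multiplied by $\sqrt{n_02^{L-1}}$. We write $h_t$ and $f_t$ for $h^{(L-1)}$ and $f$ along the gradient flow
$$\dot\theta_t=\sum_{i=1}^n r_{t,i}\,\nabla f(x_i;\theta_t),\qquad r_t=y-f_t(X).\tag{1}$$
Appendix A gives our convention at the kink of $\sigma$.

The correlation map of ReLU (Cho and Saul, 2009) and its derivatives are
$$\varphi(z)=z\varphi'(z)+\frac{\sqrt{1-z^2}}{\pi},\qquad \varphi'(z)=1-\frac{\arccos z}{\pi},\qquad \varphi''(z)=\frac1{\pi\sqrt{1-z^2}} .$$
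The series $\varphi(z)=\frac1\pi+\frac z2+\frac{z^2}{2\pi}+\cdots$ has nonnegative coefficients. Also $\varphi(1)=\varphi'(1)=1$ and $\varphi(-1)=\varphi'(-1)=0$. Define
$$\rho_1(z)=z,\quad \rho_{l+1}=\varphi\circ\rho_l,\quad p_l=\varphi'\circ\rho_l,\quad B_{l,L}=\prod_{j=l}^{L-1}p_j,\quad \Theta_L=\sum_{l=1}^L\rho_lB_{l,L}.$$
All these series have nonnegative coefficients. The function $\Theta_L$ is the limiting NTK. It satisfies $\Theta_{l+1}=p_l\Theta_l+\rho_{l+1}$ and $\Theta_L(1)=L$, and $\Theta_L/L$ is the normalized kernel $\bar\Theta^{(L)}_\infty$ of St-Arnaud et al. (2025).

We pass to infinite width with the following result.

**Theorem 1 (Yang, 2020, Theorem 2.10).** *Start from finitely many vectors in $\mathbb R^m$ whose coordinate slices are i.i.d. Gaussian, and from independent $m\times m$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries. Form a fixed finite program of vectors by applying these matrices, their transposes, and polynomially bounded coordinatewise maps. Attach a random variable $Z^{\mathbf v}$ to each vector $\mathbf v$ as follows. Initial vectors receive the law of a slice, coordinatewise maps act directly on the variables, and*
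$$Z^{M\mathbf v}=\hat Z^{M\mathbf v}+\sum_{\mathbf w}Z^{\mathbf w}\;\mathbb E\,\frac{\partial Z^{\mathbf v}}{\partial\hat Z^{M^\top\mathbf w}} .$$
*The sum runs over the earlier products $M^\top\mathbf w$, and expected derivatives of nonsmooth functions are defined by Gaussian integration by parts. For each $M$, the variables $\hat Z^{M\mathbf v}$ are centered and jointly Gaussian, with covariances $\mathbb E\,Z^{\mathbf v}Z^{\mathbf v'}$. These families are independent of each other and of the initial variables, where $M$ and $M^\top$ count as different matrices. Then, for every polynomially bounded $\phi$, almost surely,*
$$\frac1m\sum_{j=1}^m\phi(\mathbf v^1_j,\dots,\mathbf v^k_j)\to\mathbb E\,\phi(Z^{\mathbf v^1},\dots,Z^{\mathbf v^k}).$$

## 5 Feature displacement at large width

Fix an input $x$. A gradient step on an example $u$ moves the last hidden layer at $x$ in the direction
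$$\mu(u;\theta)=\frac{\partial h^{(L-1)}(x;\theta)}{\partial\theta}\,\nabla f(u;\theta)\in\mathbb R^m .$$
The inner products of these directions converge to the following kernel.

**Definition 1 (Displacement kernel).** Let $T_l(u,v)=p_l(x^\top u)+p_l(x^\top v)+p_l(u^\top v)-1$. We set
$$\Gamma_x(u,v)=\sum_{l=1}^{L-1}\Theta_l(x^\top u)\,\Theta_l(x^\top v)\,T_l(u,v)\,B_{l+1,L}(u^\top v).$$

Let $(A^{(l)}_u)_u$ be a centered Gaussian process with covariance $\rho_l$, and put $D^{(l)}_u=\dot\sigma(A^{(l)}_u)$. The formulas for Gaussian orthant probabilities in two and three dimensions give
$$p_l(u^\top v)=\mathbb E\,D^{(l)}_uD^{(l)}_v,\qquad T_l(u,v)=\mathbb E\,(D^{(l)}_x)^2D^{(l)}_uD^{(l)}_v.\tag{2}$$
In particular, every summand of $\Gamma_x$ is positive semidefinite.

**Proposition 1.** *Fix $L\ge2$, inputs $x,u,v$ and a radius $R$. The following limits hold in probability as $m\to\infty$.*

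*a) $\langle\nabla f(u;\theta_0),\nabla f(v;\theta_0)\rangle\to\Theta_L(u^\top v)$ and $\langle\mu(u;\theta_0),\mu(v;\theta_0)\rangle\to\Gamma_x(u,v)$.*

*b) $\|\nabla f(u;\theta)-\nabla f(u;\theta_0)\|+\|\mu(u;\theta)-\mu(u;\theta_0)\|\to0$, uniformly over $\|\theta-\theta_0\|\le R$.*

**Proof.** The backward pass is
$$g_u^{(L-1)}=W^{(L)\top},\qquad b_u^{(l)}=\dot\sigma(a^{(l)}(u))\odot g_u^{(l)},\qquad g_u^{(l-1)}=\frac{W^{(l)\top}b_u^{(l)}}{\sqrt m}.\tag{3}$$
The blocks of $\nabla f(u)$ are $b_u^{(l)}h^{(l-1)}(u)^\top/m$ for $l<L$, and $h^{(L-1)}(u)^\top/\sqrt m$ for $l=L$. Let $e_u^{(l)}$ be $\sqrt m$ times the derivative of $h^{(l)}(x)$ in the direction $\nabla f(u)$. Then $\mu(u)=e_u^{(L-1)}/\sqrt m$, $e_u^{(0)}=0$, and
$$e_u^{(l)}=\dot\sigma(a^{(l)}(x))\odot\Big(\frac{\langle h^{(l-1)}(u),h^{(l-1)}(x)\rangle}{m}\,b_u^{(l)}+\frac{W^{(l)}e_u^{(l-1)}}{\sqrt m}\Big).\tag{4}$$
With probability tending to one, all weight matrices have operator norm at most $3\sqrt m$ throughout the ball of radius $R$. We work on this event.

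a) Apply Theorem 1 at $\theta_0$. The pre-activations have limit variables $A_u^{(l)}$. Hence the scalar in (4) tends to $\rho_l(x^\top u)$, and replacing it by this limit changes each $e_u^{(l)}$ by $o(\sqrt m)$. After this replacement, the forward pass, (3) and (4) form a program.

By downward induction, the limit variables $G_u^{(l)}$ of $g_u^{(l)}$ are centered Gaussian, have covariance $B_{l+1,L}$, and are independent of the forward variables. The correction term of Theorem 1 vanishes at each step, because $D_u^{(l)}G_u^{(l)}$ is centered given the forward variables. This gives the first limit.

We claim that the limit variable of $e_u^{(l)}$ is
$$V_u^{(l)}=D_x^{(l)}\Big(\Theta_l(x^\top u)\,D_u^{(l)}G_u^{(l)}+\xi_u^{(l)}\Big),\tag{5}$$
where $\xi^{(l)}$ is centered Gaussian with covariance $\mathbb E\,V_u^{(l-1)}V_v^{(l-1)}$ and is independent of $(A^{(l)},G^{(l)})$. For $l=1$, this holds with $\xi^{(1)}=0$.

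Assume (5) at layer $l$, and let $\xi_u^{(l+1)}$ be the Gaussian part of $W^{(l+1)}e_u^{(l)}/\sqrt m$. It is independent of the family $G^{(l+1)}$, as is $A^{(l+1)}$. It is also uncorrelated with $A^{(l+1)}$, hence independent of it, because $V_u^{(l)}$ is centered given $A^{(l)}$. The correction term is
$$D_u^{(l+1)}G_u^{(l+1)}\;\mathbb E\,\frac{\partial V_u^{(l)}}{\partial G_u^{(l)}}=(p_l\Theta_l)(x^\top u)\,D_u^{(l+1)}G_u^{(l+1)} .$$
Since $p_l\Theta_l+\rho_{l+1}=\Theta_{l+1}$, the claim follows. By (2), (5) and $\mathbb E(D_x^{(l)})^2=1$, the difference $\mathbb E\,V_u^{(l)}V_v^{(l)}-\mathbb E\,V_u^{(l-1)}V_v^{(l-1)}$ is the $l$-th summand of $\Gamma_x(u,v)$. Summing over $l$ gives the second limit.

b) We count changed gates, as in Allen-Zhu et al. (2019). By induction on $l$, each pre-activation vector at $x$ or $u$ changes on the ball by at most a constant $C$ that is independent of $m$. A gate can change only if its initial pre-activation $a_j$ has $|a_j|\le\epsilon$, or if it is one of at most $C^2/\epsilon^2$ coordinates that move by more than $\epsilon$. For any vector $\mathbf v$ of the program,
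$$\frac1m\big\|(\dot\sigma(a(\theta))-\dot\sigma(a))\odot\mathbf v\big\|^2\le\frac2m\sum_j\mathbf v_j^2\,1_{|a_j|\le\epsilon}+\frac{2C}{\epsilon\sqrt m}\Big(\frac1m\sum_j\mathbf v_j^4\Big)^{1/2}.$$
By Theorem 1, the right side tends to zero when $m\to\infty$ and then $\epsilon\to0$.

The other operations in (3) and (4) are multiplications by $W^{(l)}/\sqrt m$, by its transpose, and by scalars. These are bounded and change by $o(1)$ on the ball. By induction, every vector in (3) and (4) stays within $o(\sqrt m)$ of its counterpart in the program. The formulas for $\nabla f$ and $\mu$ now give b). ∎

The term $\xi^{(l)}$ in (5) is absent from the evolution equation of St-Arnaud et al. (2025), who send the lower widths to infinity first. At equal widths, which is the setting of their experiments, it produces all the summands of $\Gamma_x$ but the last.

**Proposition 2.** *Fix $L\ge2$, inputs $x,x'$ and $\epsilon>0$, and suppose that $K=\Theta_L(XX^\top)$ is invertible. Put $\alpha_t=\int_0^tr_\tau\,d\tau$. With probability tending to one, the flow converges and, for all $t\in[0,\infty]$, each of*
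$$\theta_t-\theta_0-\sum_i\alpha_{t,i}\nabla f(x_i;\theta_0),\qquad h_t(x)-h_0(x)-\sum_i\alpha_{t,i}\,\mu(x_i;\theta_0),$$
$$f_t(x')-f_0(x')-\sum_i\alpha_{t,i}\,\Theta_L(x_i^\top x')$$
*has norm at most $\epsilon\|\alpha_t\|$.*

**Proof.** Since $r_0$ is bounded in probability, it suffices to work on the event $\|r_0\|\le M$ for a fixed $M$. Let $\lambda$ be the smallest eigenvalue of $K$, and take $R=1+4M\sqrt{nL}/\lambda$. While $\|\theta_t-\theta_0\|\le R$, Proposition 1 gives $\dot r_t=-(K+o(1))r_t$. Therefore
$$\frac d{dt}\|r_t\|\le-\frac\lambda2\|r_t\|,\qquad\|\dot\theta_t\|\le2\sqrt{nL}\,\|r_t\| .$$
The path has length less than $R$, so it stays in the ball and converges.

Let $\ell_t=\int_0^t\|r_\tau\|\,d\tau$. Integrating (1) with the chain rule and Proposition 1 shows that the three differences are $o(1)\,\ell_t$, uniformly in $t$. Finally,
$$\tfrac\lambda2\,\ell_t\le\|r_0\|-\|r_t\|\le\|r_0-r_t\|\le\|K\alpha_t\|+o(1)\,\ell_t,$$
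so $\ell_t\le4\lambda^{-1}\|K\|_{\rm op}\|\alpha_t\|$. ∎

## 6 Feature displacement at every depth

We state the main results first, then the tools, then the proofs.

**Theorem 2 (Every input moves).** *There is a universal constant $c>0$ with the following property. Fix any depth $L\ge4$, any dimension $n_0$, any labelled dataset and any $x\in S^{n_0-1}$. With probability tending to one as $m\to\infty$, for all $t\in[0,\infty]$,*
$$c\,L\,\|\theta_t-\theta_0\|\le\|h_t(x)-h_0(x)\|\le L\,\|\theta_t-\theta_0\| .$$
*For $L=2$ and $L=3$, no such constant exists.*

**Corollary 1.** *Fix $L\ge4$ and two inputs $x,x'$.*

*a) For every dataset, with probability tending to one and for all $t$,*
$$\|h_t(x)-h_0(x)\|\ge c\,\|h_t(x')-h_0(x')\|.$$

*b) For every $\epsilon>0$ there is a vector $d\in\mathbb R^m$, depending only on $\theta_0,x,x'$ and $\epsilon$, with the following property. For every dataset, with probability tending to one, $\|d\|\le1/(c\sqrt L)$ and, for all $t$,*
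$$\big|f_t(x')-f_0(x')-\langle d,\,h_t(x)-h_0(x)\rangle\big|\le\epsilon\,\|\theta_t-\theta_0\| .$$

Both statements come from a deterministic inequality between kernels.

**Theorem 3 (Equivalence with the NTK).** *There is a universal constant $c_0>0$ such that, for all $L\ge4$, all $n_0$ and all $x\in S^{n_0-1}$,*
$$c_0\,L^2\,\Theta_L\preceq\Gamma_x\preceq L(L-1)\,\Theta_L .$$

The difficulty lies in the lower bound. In the $l$-th summand of $\Gamma_x$, the coefficient of each example $x_i$ is multiplied by $\Theta_l(x^\top x_i)$. Kernel matrices can be arbitrarily ill-conditioned, so even a mild reweighting could send the coefficients close to a null vector. We show that the reweighting can be undone at a bounded cost. A bound that is uniform in the dimension comes from controlling $1/\Theta_l$ on the whole complex disk.

### 6.1 Auxiliary results and definitions

The four lemmas below are proved in Appendix B. The first removes the gate at $x$ from (2).

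**Lemma 1.** *We have $T_l\preceq2p_l$ for $l\ge1$, and $T_l\succeq\frac16p_l$ for $l\ge2$.*

We compare the remaining kernels with a single explicit series.

**Definition 2 (Reference kernel).** Let $\kappa_L(z)=\sum_{k\ge0}\omega_kz^k$, where
$$\omega_0=1,\qquad\omega_k=\frac{L}{\sqrt k\,(L^2+k)}\quad(k\ge1).$$

**Lemma 2 (Coefficients, uniformly in depth).** *For all $k\ge0$:*

*a) $[z^k]\Theta_l\lesssim L\,\omega_k$ for $1\le l\le L$;*

*b) $[z^k]B_{l,L}\gtrsim(l/L)^3(1-l/L)\,\omega_k$ for $3\le l<L$.*

The functions $\Theta_1$ and $\Theta_2$ vanish at $0$ and at $-1$, respectively. The threshold of three hidden layers comes from the next lemma.

**Lemma 3 (Absence of zeros).** *The function $\Theta_3$ has no zero in $\overline{\mathbb D}$. Moreover, there is $l_1\ge4$ such that $|\Theta_l|\ge l/5$ on $\overline{\mathbb D}$ for all $l\ge l_1$.*

The last lemma is a quantitative form of the classical principle, going back to Wiener, that a function without zeros is invertible in a suitable algebra.

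**Lemma 4 (Division).** *Let $Q$ be a real power series with $|[z^k]Q|\le M\omega_k$ for all $k$, and $|Q|\ge1/M$ on $\overline{\mathbb D}$. Then, for every $n_0$ and every $x\in S^{n_0-1}$,*
$$\kappa_L\preceq24\,(M^2+\pi M^6)\;Q^x\,\kappa_L .$$

### 6.2 Proof of Theorem 3

For the upper bound, the Cauchy–Schwarz inequality gives $\Theta_l^x\preceq\Theta_l(1)\,\Theta_l=l\,\Theta_l$. We also have $\Theta_lB_{l,L}=\sum_{j\le l}\rho_jB_{j,L}\preceq\Theta_L$. By Lemma 1,
$$\Gamma_x\preceq2\sum_{l=1}^{L-1}\Theta_l^x\,B_{l,L}\preceq2\sum_{l=1}^{L-1}l\,\Theta_L=L(L-1)\,\Theta_L .$$

For the lower bound, we keep only a set $I$ of layers. If $L\ge2l_1$, let $I=\{l:L/2\le l\le3L/4\}$. For the finitely many depths $4\le L<2l_1$, let $I=\{3\}$. In both cases $|I|\gtrsim L$, and by Lemma 3 every $l\in I$ satisfies
$$l\ge3,\qquad l\gtrsim L,\qquad L-l\gtrsim L,\qquad\min_{\overline{\mathbb D}}|\Theta_l|\gtrsim L .$$
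Together with Lemma 2a), this shows that $Q=\Theta_l/L$ satisfies the hypotheses of Lemma 4 with a universal $M$. We apply Lemma 1, Lemma 2b), Lemma 4 and Lemma 2a), in this order:
$$\Gamma_x\succeq\frac16\sum_{l\in I}\Theta_l^x\,B_{l,L}\succeq c_1\sum_{l\in I}\Theta_l^x\,\kappa_L\succeq c_2\,L^3\kappa_L\succeq c_0\,L^2\,\Theta_L .\tag{6}$$
The constants $c_0,c_1,c_2>0$ are universal. ∎

### 6.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** All coefficients of $\kappa_L$ are positive, and polynomials interpolate arbitrary values on a finite set. Hence $\kappa_L(XX^\top)$ is positive definite. By (6) and the upper bound of Theorem 3, so is $K$.

Let $\Gamma_x(X,X)$ be the matrix with entries $\Gamma_x(x_i,x_j)$. Propositions 1 and 2 give, uniformly in $t$,
$$\begin{aligned}\|\theta_t-\theta_0\|^2&=(1+o(1))\,\alpha_t^\top K\alpha_t,\\ \|h_t(x)-h_0(x)\|^2&=\alpha_t^\top\Gamma_x(X,X)\,\alpha_t+o(1)\,\alpha_t^\top K\alpha_t .\end{aligned}\tag{7}$$
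Theorem 3 yields both bounds, with $c=\sqrt{c_0}/2$.

For $L\in\{2,3\}$, train on the single example $x_1=-x$ with a fixed label. Then $K=L$, and $\alpha_\infty\ne0$ with probability tending to one. However, $T_1(-x,-x)=0$ and $\Theta_2(-1)=0$, so $\Gamma_x(x_1,x_1)=0$. By (7), the ratio $\|h_\infty(x)-h_0(x)\|/\|\theta_\infty-\theta_0\|$ tends to zero. ∎

**Proof of Corollary 1.** Part a) follows from Theorem 2 applied at $x$ and at $x'$.

For b), let $\mathcal H$ be the reproducing kernel Hilbert space of $\Gamma_x$. We have $\Theta_L^{x'}\preceq L\,\Theta_L\preceq(c_0L)^{-1}\Gamma_x$. Thus the function $u\mapsto\Theta_L(u^\top x')$ belongs to $\mathcal H$, with norm at most $(c_0L)^{-1/2}$.

Project this function onto the span of finitely many sections $\Gamma_x(u_j,\cdot)$, chosen so that the error has norm at most $\epsilon/(2L)$. Write the projection as $\sum_j\beta_j\Gamma_x(u_j,\cdot)$, and set $d=\sum_j\beta_j\,\mu(u_j;\theta_0)$. This choice does not involve the dataset. By Proposition 1, $\|d\|$ converges to the norm of the projection, which is less than $1/(c\sqrt L)$.

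By Propositions 1 and 2, the quantity to be bounded is, up to $o(1)\|\alpha_t\|$, the inner product in $\mathcal H$ of the error with $\sum_i\alpha_{t,i}\Gamma_x(x_i,\cdot)$. The latter function has norm at most $L(\alpha_t^\top K\alpha_t)^{1/2}$ by Theorem 3. The first line of (7) completes the proof. ∎

### 6.4 Theoretical implications

*Protecting a prediction does not protect a representation.* Add the pair $(x,f_0(x))$ to a dataset. The final prediction at $x$ is then unchanged. By Corollary 1a), the representation of $x$ still moves as far as that of any other input, up to the factor $c$. For the same reason, the order of magnitude of the aggregate displacement says nothing about what was learned at a particular input.

*One input measures the complexity of the whole fit.* At $t=\infty$, Proposition 2 gives $\alpha_\infty=K^{-1}r_0+o(1)$. The limiting squared displacement at any input is therefore of order $L^2\,r_0^\top K^{-1}r_0$. The same quadratic form governs the generalization bound of Arora et al. (2019). If the labels carry independent centered noise of variance $\nu$, the mean of this quantity is at least $\nu L^2\operatorname{tr}K^{-1}\ge\nu nL$.

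*The constants become explicit at large depth.* The limit $K/L\to\frac14\mathbf 1_n\mathbf 1_n^\top+\frac34I_n$ has the following counterpart.

**Proposition 3.** *Fix $X$ and $x\notin X$. As $L\to\infty$,*
$$L^{-3}\,\Gamma_x(X,X)\to\tfrac1{48}\big(\mathbf 1_n\mathbf 1_n^\top+I_n\big).$$
*Consequently, for any $\epsilon>0$ and all $L$ large enough in terms of $X,x,\epsilon$, the constants $c$ and $1$ in Theorem 2 can be replaced by $\frac16-\epsilon$ and $\frac1{\sqrt{12}}+\epsilon$.*

**Proof.** Fix $z\in[-1,1)$. By Lemma 5 and (10) in Appendix B, as $l\to\infty$ we have $p_l(z)\to1$, $\Theta_l(z)/l\to\frac14$, and $B_{l+1,L}(z)=(l/L)^3+o(1)$ uniformly in $L>l$. Hence $L^{-3}\Gamma_x(x_i,x_j)$ tends to $\frac18\int_0^1\tau^5d\tau=\frac1{48}$ for $i\ne j$, and to $\frac18\int_0^1\tau^2d\tau=\frac1{24}$ for $i=j$. Uniformly in $\alpha\ne0$,
$$\frac{\alpha^\top\Gamma_x(X,X)\,\alpha}{L^2\,\alpha^\top K\alpha}\to\frac1{12}\cdot\frac{(\mathbf 1_n^\top\alpha)^2+\|\alpha\|^2}{(\mathbf 1_n^\top\alpha)^2+3\|\alpha\|^2}\in\Big[\frac1{36},\frac1{12}\Big].$$
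The last statement follows from (7). ∎

## 7 Conclusion

In a wide ReLU network with at least three hidden layers, the displacement of the last hidden layer is a global quantity. Its size at every input is about $L$ times the displacement of the parameters. Together with the initialization, the displacement vector at one input determines the learned function in the sense of Corollary 1.

Two limitations remain. We have not computed the universal constant $c$. Also, the width at which Theorem 2 takes effect depends on the dataset and the depth, and we have not quantified it. Some dependence is needed for the linearized statement, since for $n>m$ the vectors $\mu(x_i;\theta_0)$ are linearly dependent. It would be interesting to find the right threshold, and to learn whether networks in the feature learning regime can change a representation locally.

## Appendix A. Theoretical assumptions

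**Architecture.** The network has ReLU activations, equal hidden widths, a scalar output and no biases. All layers are trained.

**Data and limits.** The depth, the dimension and all inputs are fixed before $m\to\infty$. The labels may depend on $\theta_0$, provided they are bounded in probability.

**Kinks.** In (1), each occurrence of $\dot\sigma(0)$ may take any value in $[0,\sqrt2]$, and $\nabla f$ may be any convex combination of the resulting backpropagated gradients. Proposition 1b) is uniform over these choices, so the results hold for every locally absolutely continuous solution. The chain rule is valid almost everywhere along such a solution, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

## Appendix B. Proofs of the auxiliary results

### B.1 Proof of Lemma 1

The upper bound follows from (2) and $(D_x^{(l)})^2\le2$.

For the lower bound, take points $u_i$ and real coefficients $\beta_i$. Let $\varepsilon_u$ be the sign of $A_u^{(l)}$, so that $D_u^{(l)}=(1+\varepsilon_u)/\sqrt2$. Put $b=\sum_i\beta_i$ and $S=\sum_i\beta_i\varepsilon_{u_i}$. Odd moments of the signs vanish, so (2) gives
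$$\sum_{i,j}\beta_i\beta_j\,p_l(u_i^\top u_j)=\tfrac12(b^2+\mathbb ES^2),\qquad\sum_{i,j}\beta_i\beta_j\,T_l(u_i,u_j)=\tfrac12N^2,$$
where $N^2=\mathbb E(b\,\varepsilon_x+S)^2$.

The signs have covariance $\frac2\pi\arcsin\rho_l$. This series has nonnegative coefficients, and for $l\ge2$ its constant term is at least $2/\pi^2$. The coefficients of the combination $b\,\varepsilon_x+S$ sum to $2b$, so $N^2\ge8b^2/\pi^2$. Hence $|b|\le1.12N$ and $(\mathbb ES^2)^{1/2}\le N+|b|\le2.12N$. It follows that $b^2+\mathbb ES^2\le6N^2$. ∎

### B.2 Iterating the correlation map in the complex plane

The function $\varphi$ is holomorphic on $\Lambda=\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$ and has continuous boundary values on each side of the two slits. On $\Lambda$, put $w(z)=3\pi/\arccos z$. Then $\operatorname{Re}w>0$ and $\varphi'=1-3/w$. We write $s=|1-z|^{-1/2}$.

**Lemma 5.** *There is $\eta\in(0,1)$ such that every $\rho_l$ maps $\Omega=\Lambda\cap\{|z|<1+\eta\}$ holomorphically into $\Lambda$. With $w_l=w\circ\rho_l$, the following hold uniformly for $z\in\Omega$ and $1\le l\le L$.*

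*a) $|w_l|\asymp s+l$, $\;|B_{l,L}|\lesssim\big(\frac{s+l}{s+L}\big)^3$, and $B_{l,L}(0)\asymp(l/L)^3$.*

*b) As $l\to\infty$, $\rho_l=1+o(1)$ and $B_{l,L}=\big(\frac{w_1+l}{w_1+L}\big)^3+o(1)$.*

*c) $|p_l'|\lesssim|1+z|^{-1/2}s^3(s+l)^{-2}$, and $p_l'(0)\asymp l^{-2}$.*

*d) For $1<t<1+\eta$, $\operatorname{Im}p_l(t+i0)\asymp s\,(s+l)^{-2}$. For $-1-\eta<t<-1$ and $l\ge2$, $|\operatorname{Im}p_l(t+i0)|\lesssim l^{-2}|1+t|^{3/2}$.*

**Proof.** We have
$$1-\varphi(\cos\gamma)=1-\cos\gamma-\frac{\sin\gamma-\gamma\cos\gamma}\pi=\frac{\gamma^2}2-\frac{\gamma^3}{3\pi}+O(\gamma^4).$$
So $\varphi$ acts on small angles by a convergent real power series $\gamma\mapsto\gamma-\gamma^2/(3\pi)+\cdots$. In the coordinate $w$, it acts by a real Laurent series $F(w)=w+1+O(1/w)$.

Let $U=\{\operatorname{Re}w\ge0,\ \operatorname{Re}w+|\operatorname{Im}w|\ge R_0\}$. For $R_0$ large, we have $|F(w)-w-1|\le\frac14$ on $U$, and
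$$\operatorname{Im}F(w)=\big(1+O(|w|^{-2})\big)\operatorname{Im}w,\qquad1-\frac3w=\big(1+O(|w|^{-2})\big)\Big(\frac w{F(w)}\Big)^3,\tag{8}$$
with both error terms at most $\frac12$ in modulus. The first formula uses $|\operatorname{Im}w^{-k}|\le k|w|^{-k-1}|\operatorname{Im}w|$. On $U$, the map $F$ increases $\operatorname{Re}w$, and it increases $\operatorname{Re}w+|\operatorname{Im}w|$ by an amount in $[\frac12,\frac32]$. Hence $F(U)\subset U$. If $z\in\Lambda$ and $w(z)\in U$, then $\varphi(z)\in\Lambda$ and $w(\varphi(z))=F(w(z))$.

Choose $\delta\in(0,1)$ such that $w(z)\in U$ whenever $z\in\Lambda$ and $|z-1|\le\delta$. The coefficients of $\varphi$ are nonnegative and sum to one, and the first two are positive. Thus $|\varphi|<1$ on $\overline{\mathbb D}\setminus\{1\}$. By compactness, there are $\eta<\delta$ and $\bar r<1$ such that $|\varphi|\le\bar r$ on $\Omega'=\Omega\cap\{|z-1|\ge\delta\}$.

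On $\Omega'$, we get $|\rho_l|\le\rho_{l-1}(\bar r)<1$ for each $l\ge2$. On $\overline{\mathbb D}$, we have $|1-\rho_l|\le2(1-\rho_l(0))$, which tends to zero because $\varphi(t)>t$ on $[0,1)$. So there is $l_0$ such that $w_l\in U$ on all of $\Omega$ for $l\ge l_0$. On $\Omega\setminus\Omega'$ this holds from $l=1$, and on $\Omega'$ we have $|w_l|\asymp s\asymp1$ for $l\le l_0$.

a), b) Since $|w_1|\asymp s$, the growth of $\operatorname{Re}w+|\operatorname{Im}w|$ gives $|w_l|\asymp s+l$. In particular, $\rho_l=\cos(3\pi/w_l)$ and $p_l=1-3/w_l$ are uniformly bounded and tend to $1$. Summing the increments of $F$ and telescoping (8) give
$$w_l=w_1+l+O(\log(l+1)),\qquad B_{l,L}=e^{O(1/l)}\,(w_l/w_L)^3\quad(l\ge l_0).$$
The factors $p_j$ with $j<l_0$ are bounded on $\Omega$ and are at least $\frac12$ at $z=0$. This proves a). Part b) follows from $l\le|w_1+l|\le|w_1+L|$.

c) The chain rule gives $\rho_l'=B_{1,l}$ and
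$$p_l'=B_{1,l}\;\varphi''(\rho_l).\tag{9}$$
We have $|1-\rho_l|^{-1/2}\asymp|w_l|$. Moreover, $|1+\rho_l|\asymp1$ for $l\ge2$, while $1+\rho_1=1+z$. Both claims follow from a).

d) On the upper side of the right slit, $w_1=3\pi i/\operatorname{arccosh}t$ lies in $U$ and has imaginary part $\asymp s$. By (8), $\operatorname{Im}w_l\asymp s$ for all $l$. The first claim follows from $\operatorname{Im}p_l=3\operatorname{Im}w_l/|w_l|^2$.

On the left slit, write $p_l=p_{l-1}\circ\varphi$. By c), $|p_{l-1}'|\lesssim l^{-2}$ on the disk of radius $\bar r$, and $p_{l-1}(0)$ is real. Finally, $|\varphi(t+i0)|\lesssim|1+t|^{3/2}$, by integrating $\varphi''$ twice from $-1$. ∎

### B.3 Proof of Lemma 2

Put $r=1+\eta/2$. The case $k=0$ follows from $\Theta_l(0)\le l$ and Lemma 5a), so let $k\ge1$.

a) Differentiating the definition of $\Theta_l$ gives
$$\Theta_l'=l\,B_{1,l}+\sum_{j=1}^{l-1}\Theta_j\,p_j'\,B_{j+1,l}.$$
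By Lemma 5, $|\Theta_j|\lesssim j$ on $\Omega$, and therefore
$$|\Theta_l'|\lesssim|1+z|^{-1/2}\,\frac{s^3l^2}{(s+l)^2}\le|1+z|^{-1/2}\min(s^3,\;l^2s).$$

If a function is holomorphic on $\Omega$ and bounded by $|1+z|^{-1/2}|1-z|^{-\beta}$ with $\beta\in\{\frac12,\frac32\}$, its coefficient of $z^{k-1}$ is $\lesssim k^{\beta-1}$. This follows from Cauchy's formula on the contour made of the circle $|z|=r$, the circles of radius $\eta/(4k)$ around $\pm1$, and the sides of the slits between them. Using both values of $\beta$,
$$[z^k]\Theta_l\lesssim\min(k^{-1/2},\;l^2k^{-3/2})\lesssim L\,\omega_k .$$

b) We first show that, for $j\ge3$,
$$[z^k]p_j\gtrsim\frac1{\sqrt k\,(j^2+k)} .$$
Since $p_j$ is bounded on $\Omega$, Cauchy's formula gives
$$[z^k]p_j=\frac1\pi\Big(\int_1^r+\int_{-r}^{-1}\Big)\frac{\operatorname{Im}p_j(t+i0)}{t^{k+1}}\,dt+\frac1{2\pi i}\oint_{|z|=r}\frac{p_j(z)-p_j(0)}{z^{k+1}}\,dz .$$
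We estimate the three pieces.

- On the right slit, the integrand is positive by Lemma 5d). For $k\ge2/\eta$, the range $\frac1{2k}\le t-1\le\frac1k$ contributes $\gtrsim k^{-1/2}(j^2+k)^{-1}$, and this expression is at least $\frac12j^{-2}k^{-3/2}$.
- The left slit contributes $\lesssim j^{-2}k^{-5/2}$ in absolute value, again by Lemma 5d).
- On the circle, $|p_j(z)-p_j(0)|\lesssim j^{-2}$. This follows by integrating Lemma 5c) along the imaginary axis and then along the circle. The contribution is $\lesssim j^{-2}r^{-k}$.

The first piece dominates for all $k\ge k_0$, where $k_0$ does not depend on $j$.

For $k<k_0$, we use (9). It writes $p_j'$ as a product of series with nonnegative coefficients, one of which is $p_2$. Hence
$$k\,[z^k]p_j\ge p_j'(0)\,[z^{k-1}]p_2\gtrsim j^{-2}\,[z^{k-1}]p_2 .$$
Every coefficient of $p_2=\varphi'\circ\varphi$ is positive, since $\varphi'$ has infinitely many positive coefficients and $\varphi$ dominates $\frac1\pi+\frac z2$. This settles the finitely many remaining values of $k$.

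Finally, expand the product $B_{l,L}$ and keep the terms in which only one factor is nonconstant. As $p_j(0)\le1$,
$$[z^k]B_{l,L}\ge B_{l,L}(0)\sum_{j=l}^{L-1}[z^k]p_j\gtrsim\Big(\frac lL\Big)^3\frac{L-l}{\sqrt k\,(L^2+k)} .\qquad∎$$

### B.4 Proof of Lemma 3

*Large $l$.* For $z\in\Omega$, put $q=w_1/(w_1+l)$, so that $\frac{w_1+j}{w_1+l}=q+(1-q)\frac jl$. Since $\operatorname{Re}w_1>0$, we have $|q|^2\le\operatorname{Re}q\le1$. The terms of the sum defining $\Theta_l$ are uniformly bounded, so Lemma 5b) gives, uniformly on $\Omega$,
$$\frac{\Theta_l}l=\int_0^1\big(q+(1-q)\tau\big)^3d\tau+o(1)=\frac{(1+q)(1+q^2)}4+o(1).\tag{10}$$
Now $|1+q|\ge1$, and $\operatorname{Re}(q^2)=2(\operatorname{Re}q)^2-|q|^2\ge2(\operatorname{Re}q)^2-\operatorname{Re}q\ge-\frac18$. The main term in (10) thus has modulus at least $\frac7{32}>\frac15$. The bound extends to $z=\pm1$ by continuity.

*The case $l=3$.* Let $z\in\overline{\mathbb D}$ and $\rho=\varphi(z)$. The coefficients of $\varphi$ beyond degree two sum to $\frac12-\frac3{2\pi}$. On the unit circle, and hence on the disk, $\operatorname{Re}\big(\frac z2+\frac{z^2}{2\pi}\big)\ge-\frac1{2\pi}-\frac\pi{16}$. Therefore
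$$\operatorname{Re}\rho\ge\frac2\pi-\frac\pi{16}-\frac12>-0.06 .$$
Put $\psi=\pi\varphi'(\rho)=\psi_1+i\psi_2$. Then $\psi_1\in[0,\pi]$ and $\rho=-\cos\psi$, so $\psi\ne0$. From $\Theta_2=2\rho-\sqrt{1-z^2}/\pi$ and $\Theta_3=\varphi'(\rho)\Theta_2+\varphi(\rho)$, we obtain
$$\frac{\Theta_3(z)}{\varphi'(\rho)}=2\rho-\frac{\sqrt{1-z^2}}\pi+\chi,\qquad\chi=\rho+\frac{\sin\psi}\psi .$$
We have
$$\operatorname{Re}\chi=\operatorname{Re}\rho+\int_0^1\cos(\tau\psi_1)\cosh(\tau\psi_2)\,d\tau .$$

If $\psi_1\le\frac\pi2$, the integral is at least $\frac2\pi$.

If $\psi_1=\frac\pi2+\gamma$ with $\gamma\in[0,\frac\pi2]$, then $\operatorname{Re}\rho=-\cos\psi_1\cosh\psi_2\ge-\cos\psi_1\cosh(\tau\psi_2)$ for $\tau\in[0,1]$. Thus
$$\operatorname{Re}\chi\ge\int_0^1\big(\cos(\tau\psi_1)-\cos\psi_1\big)\cosh(\tau\psi_2)\,d\tau\ge\frac{\cos\gamma+(\frac\pi2+\gamma)\sin\gamma}{\frac\pi2+\gamma}\ge\frac{1+\gamma}{\frac\pi2+\gamma}\ge\frac2\pi .$$
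Here we used $\cos\gamma+\gamma\sin\gamma\ge1$ and $\frac\pi2\sin\gamma\ge\gamma$.

In both cases, $\operatorname{Re}\chi\ge\frac2\pi-0.06$. Since $|1-z^2|\le2$,
$$\operatorname{Re}\frac{\Theta_3(z)}{\varphi'(\rho)}\ge\frac{2-\sqrt2}\pi-0.18>0.006 .\qquad∎$$

### B.5 Proof of Lemma 4

Comparison with an integral gives $\sum_{k\ge1}\omega_k\le\pi$. Also, $\omega_j\le2^{3/2}\omega_k$ for $k/2\le j\le k$. Hence $\sum_{j=0}^k\omega_j\omega_{k-j}\le2^{5/2}(1+\pi)\,\omega_k$, which implies
$$\kappa_L^2\preceq24\,\kappa_L .\tag{11}$$

Let $P=1/Q$, and write $P_k,Q_k$ for the Taylor coefficients. Both functions are continuous on $\overline{\mathbb D}$ and holomorphic inside. For $0<\beta<2$, Parseval's identity gives
$$\int_0^\infty\!\!\int_0^{2\pi}\big|Q(e^{i(\gamma+\tau)})-Q(e^{i\gamma})\big|^2\,d\gamma\,\frac{d\tau}{\tau^{1+\beta}}=C_\beta\sum_{k\ge1}k^\beta Q_k^2$$
with $0<C_\beta<\infty$, and likewise for $P$. Moreover, $|P(z)-P(z')|\le M^2|Q(z)-Q(z')|$. For $k\ge1$ we have $1/\omega_k=L\,k^{1/2}+L^{-1}k^{3/2}$, so the cases $\beta=\frac12$ and $\beta=\frac32$ yield
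$$\sum_{k\ge0}\frac{P_k^2}{\omega_k}\le M^2+M^4\sum_{k\ge1}\frac{Q_k^2}{\omega_k}\le M^2+\pi M^6=:N .$$
In particular, the series of $P$ converges absolutely on $\overline{\mathbb D}$.

Take points $u_i$ and real coefficients $\beta_i$, and put $S_k=\sum_i\beta_i\,u_i^{\otimes k}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_i\beta_iP(x^\top u_i)\Big)^2=\Big(\sum_kP_k\langle x^{\otimes k},S_k\rangle\Big)^2\le N\sum_k\omega_k\|S_k\|^2=N\sum_{i,j}\beta_i\beta_j\,\kappa_L(u_i^\top u_j).$$
That is, $P^x\preceq N\kappa_L$. Multiplying by $\kappa_L$ and using (11) gives $P^x\kappa_L\preceq24N\kappa_L$. Multiplying by $Q^x$ and using $Q^xP^x=1$ proves the lemma. ∎
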